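\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vv}{\mathbf v}
\newcommand{\Ball}{\mathcal B}
\newcommand{\Vhier}{V_{\mathrm{hier}}}
\title{\bfseries Exact Reproduction Supports and Phase Transitions\\ for Slowly Switching Binary Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under Hamming distortion, the rate--distortion function of a symmetric binary Markov source with flip probability $p$ is known up to Gray's critical distortion $D_c\approx p^2/4$. For small $p$ we solve the optimality conditions, at all block lengths at once, on two families of intervals above $D_c$. On the first, the optimal reproduction law uses exactly the words with no $k$ consecutive flips. On the second, it uses exactly the words that obey a minimum run length. As $p\to0$, these families reach $D=ap^2$ for all but countably many $a\in(1/4,1)$, and $D=p^\beta$ for all but countably many $\beta\in(1,2)$. On each interval the rate and the limiting tilted-information variance are real analytic, and their block increments at fixed slope converge exponentially. On the first family both are given by convergent series. For each $k\ge2$ and sufficiently small $p$, the rate--distortion function fails to be analytic at a point near $p^2/(4\cos^2(\pi/(k+1)))$. The number of its phase transitions therefore tends to infinity as $p\to0$.
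\end{abstract}

\section{Introduction}
A code for a binary source that rarely changes state can save bits by displacing a flip or by leaving out a short run. At very low distortion the optimal test channel does each only part of the time, and every binary word remains a possible reproduction. Which words does it abandon as the distortion grows, and does one rule describe them at all block lengths?

Let $R(D)$ be the Hamming rate--distortion function of the stationary symmetric binary chain with flip probability $0<p<1/2$, and let $h$ be binary entropy. Gray \cite{gray} showed that $R(D)=h(p)-h(D)$ for
\[
 D\le D_c=\tfrac12\bigl(1-\sqrt{1-\theta^2}\bigr),\qquad \theta=\frac p{1-p}.
\]
For a slowly switching source this interval has length about $p^2/4$. Beyond it, the general method is to optimize over reproduction laws on blocks of $K$ symbols. That problem has $2^K$ unknowns and locates $R(D)$ to within $O(1/K)$. For large $K$ its solution lies on the boundary of the probability simplex, and the main obstacle is to identify the face.

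\paragraph{The two constraints.}
The faces that we find are familiar from magnetic recording. Let $S_k^{\rm T}$ be the set of words with no $k$ consecutive flips, the \emph{maximum-transition-run} constraint \cite{moon}. For example, $S_3^{\rm T}$ excludes $0101$ and $1010$. For the second constraint fix $L\ge2$. Call an interval of positions \emph{short} if it contains neither end of the block and has length less than $L$, or if it contains exactly one end and has length less than $L/2$. Let $S_L^{\rm R}$ be the set of words none of whose runs is short. This is a \emph{run-length-limited} constraint \cite{immink}. The boundaries between successive values of $k$ involve the numbers
\begin{equation}
 a_1=\infty,\qquad a_k=\frac1{4\cos^2(\pi/(k+1))}\quad(k\ge2). \label{eq:ak}
\end{equation}
Thus $a_2=1$, $a_3=1/2$, and $a_k$ decreases to $1/4$.

\begin{table}[htbp]\centering\small
\caption{Supports at slope $-\ln(1/u)$. In each row $k,a$ or $L,\gamma$ are fixed and $p$ is sufficiently small. How small does not depend on the block length.}\label{tab:phases}
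\begin{tabular}{@{}llll@{}}\toprule
Parameter $u$ & Range & Distortion as $p\to0$ & Support\\\midrule
$a\theta^2$ & $a_k<a<a_{k-1}$, $k\ge3$ & $(1+o(1))\,ap^2$ & $S_k^{\rm T}$\\
$a\theta^2$ & $a>1$ & $(1+o(1))\,p^2$ & $S_2^{\rm T}$\\
$p^\gamma$ & $2/L<\gamma<2/(L-1)$, $L\ge3$ & $p^{1+\gamma+o(1)}$ & $S_L^{\rm R}$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Results.}
In each regime of Table~\ref{tab:phases}, every allowed word has positive optimal probability and every other word has probability zero, at every block length (Theorem~\ref{thm:support}). In these regimes the block cost and the block variance at fixed slope are affine in $K$ up to $O(2^{-K})$ (Theorem~\ref{thm:exp}). Accuracy $\delta$ in the rate then needs blocks of length $O(\log(1/\delta))$, where the classical bracket needs length of order $1/\delta$.

For the transition-run supports we obtain convergent series (Theorem~\ref{thm:series}). For example, at fixed $1/2<a<1$,
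\[
 R(ap^2)=h(p)-h(ap^2)+p^3\bigl(2a-1-\ln 2a\bigr)+O(p^4)\qquad\text{nats}.
\]
The series for adjacent supports are different analytic functions. Hence, for each $k\ge2$ and small $p$, $R$ has a singular point near $a_kp^2$ (Theorem~\ref{thm:sing}). All of these results require small $p$. Section~\ref{sec:remains} lists what they leave open.

\paragraph{Relation to prior work.}
Our starting point is the block hierarchy of Krishnamachari \cite{kri}. That paper finds the supports of symmetric blocks of lengths two, three, and four, and the first loss of support at every length. It also proves that the normalized tilted-information variance has a limit $\Vhier(D)$ at interior points where $R$ is differentiable, with error $O(K^{-1/2})$ at a common slope. Its four-symbol supports have $16,14,10,8,4,2$ words at $p=0.1$. At that length $S_3^{\rm T}$, $S_2^{\rm T}$, $S_3^{\rm R}$, and $S_5^{\rm R}$ have $14$, $10$, $4$, and $2$ words.

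Bounds on $R(D)$ above $D_c$ are due to Wyner and Ziv \cite{wz}, Berger \cite{berger77}, and Jalali and Weissman \cite{jw}. Avram and Berger \cite{ab} bounded the critical distortion of other chains, and Newman \cite{newman} related it to zeros of partition functions. For memoryless sources, changes of reproduction support have been studied as phase transitions by Rose \cite{rose} and by Agmon et al.\ \cite{agmon}. We know of no earlier description of the support at all block lengths for this source above $D_c$.

The proofs borrow from cluster expansions. Decoupling by interpolation goes back to Glimm, Jaffe, and Spencer \cite{gjs}. Our chains of overlapping intervals resemble the laces of Brydges and Spencer \cite{bs}, and the induction on ratios in Lemma~\ref{lem:local} follows Dobrushin \cite{dob}. Appendix~\ref{app:norm} is close in spirit to the complex perturbation of hidden Markov chains by Han and Marcus \cite{hm}. The additional step here is Lemma~\ref{lem:cancel}, which allows us to solve for an unknown interaction even though the linearized problem is a deconvolution.

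\section{Block rate, column values, and flip coordinates}\label{sec:setup}
We use nats. Let $X$ consist of $K$ source symbols, with law $P_K$. For $\tau>0$, $u=e^{-\tau}$, and a reproduction law $q$, put
\[
 Z(\xi)=\sum_{\xi'}q(\xi')u^{d(\xi,\xi')},\qquad
 c(\xi')=\sum_\xi P_K(\xi)\frac{u^{d(\xi,\xi')}}{Z(\xi)},\qquad
 F_K(\tau)=\min_q\E[-\ln Z(X)] ,
\]
where $d$ is Hamming distance. We use the following standard facts \cite{berger71,blahut}; see also \cite[Secs.~2.3 and 5.1]{kri}. The minimizer is unique. A law $q$ is the minimizer exactly when its \emph{column values} satisfy $c\le1$, with equality on the support of $q$. The function $F_K$ is concave, and $F_K'=\E d(X,Y)$ under the optimal joint law $P_K(\xi)q(\xi')u^{d(\xi,\xi')}/Z(\xi)$. Finally,
\begin{equation}
 f(\tau):=\lim_{K\to\infty}F_K(\tau)/K=\min_D\,[R(D)+\tau D]. \label{eq:dual}
\end{equation}
Where $f$ is differentiable, the minimum is attained at $D=f'(\tau)$. Write $\sigma_K^2(\tau)=\Var\ln Z(X)$ at the minimizer. If $R$ is differentiable at an interior $D$, then $\Vhier(D)=\lim_K\sigma_K^2(-R'(D))/K$ \cite[Thm.~8]{kri}.

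\subsection{Flip coordinates}
Put $n=K-1$, and assume $n\ge1$ since $K=1$ is trivial. Number the \emph{sites} $0,\dots,n$, and let \emph{bond} $j$ join sites $j-1$ and $j$. The \emph{flip word} $x\in\{0,1\}^n$ marks the bonds at which a word changes value, and $|x|$ counts them. A \emph{cluster} is a maximal interval of flips. Complementing the symbols in a set $E$ of sites changes $x$ to $x\oplus\partial E$, where $\partial E$ marks the bonds with exactly one endpoint in $E$. We regard $S_k^{\rm T}$ and $S_L^{\rm R}$ as sets of flip words. Both are closed under deletion of flips.

Let $q$ give weight $\frac12(1-p)^n\theta^{|y|}g(y)$ to each of the two words with flip word $y$. Then $z=Z/P_K$ and $c$ depend only on flip words, and
\begin{equation}
 z(x)=\sum_{E'}u^{|E'|}\theta^{|x\oplus\partial E'|-|x|}\,g(x\oplus\partial E'),\qquad
 c(y)=\sum_E\frac{u^{|E|}}{z(y\oplus\partial E)} . \label{eq:zc}
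\end{equation}

\subsection{A local test for the unused words}
\begin{lemma}[Column test]\label{lem:test}
Suppose $g>0$ on a nonempty set $S$, $g=0$ off $S$, and $c=1$ on $S$. Suppose that for every $y\notin S$ there are a flip word $y'$, a set $W$ of sites, and $\kappa>0$ with $(1+\kappa)(1-|W|u)>1$ and
\[
 z(y\oplus\partial E)\ge(1+\kappa)\,z(y'\oplus\partial E)\qquad\text{whenever }E\cap W=\emptyset .
\]
Then $q$ is the optimal reproduction law.
\end{lemma}
\begin{proof}
The identity $\sum qc=1$ holds for arbitrary weights $q$, so $q$ is a probability law. If $y$ maximizes $c$, then for every set $B$ of sites
\begin{equation}
 \sum_{E\supset B}\frac{u^{|E|}}{z(y\oplus\partial E)}\le u^{|B|}c(y\oplus\partial B)\le u^{|B|}c(y). \label{eq:sparse}
\end{equation}
The sets $E$ disjoint from $W$ therefore contribute at least $(1-|W|u)c(y)$ to $c(y)$. If $y\notin S$, this gives $c(y')>c(y)$, a contradiction. Hence $c\le1$.
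\end{proof}
At the optimum, \eqref{eq:sparse} says that, given $Y$, all sites of $B$ are in error with probability at most $u^{|B|}$.

\section{Exact supports at every block length}\label{sec:support}
\subsection{The limit of rare flips}\label{sec:limit}
Put $u=a\theta^2$. The coefficient of $E'$ in \eqref{eq:zc} is a product over the maximal intervals $J$ of $E'$ of the factors
\begin{equation}
 a^{|J|}\theta^{e(J)},\qquad e(J)=2|J|+\sum_{j\in\partial J}(1-2x_j). \label{eq:eJ}
\end{equation}
Call $J$ an \emph{erasure} if it is a single site with flips of $x$ on both sides. An erasure has $e(J)=0$, and every other interval has $e(J)\ge|J|$. At $\theta=0$, equation \eqref{eq:zc} becomes $z=U_0g$ and $c=1/z$, where
\[
 U_0=\prod_{i=1}^{n-1}(1+aN_i),\qquad (N_i\phi)(x)=x_ix_{i+1}\,\phi(x\oplus\partial\{i\}).
\]
The $N_i$ commute and $N_i^2=N_iN_{i+1}=0$, so $U_0^{-1}=\prod_i(1-aN_i)$.

The solution of $c=1$ on $S=S_k^{\rm T}$ is thus $g=\ind_SU_0^{-1}1$. On $S$ it is a product over clusters. A cluster of length $m$ contributes the matching polynomial of a path \cite{hl},
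\[
 g_0=g_1=1,\qquad g_m=g_{m-1}-ag_{m-2}.
\]
With $a=1/(4\cos^2\omega)$ we have $g_m=a^{m/2}\sin((m+1)\omega)/\sin\omega$. The least positive zero of $g_m$ is $a_m$, so $g>0$ on $S$ for $0<a<a_{k-1}$.

The normalizer $z$ is also a product over clusters, with factors $\zeta_m$. Conditioning on the first erasure gives
\begin{equation}
 \zeta_m=1\ \ (m<k),\qquad \zeta_k=1-g_k,\qquad \zeta_m=a\sum_{j=0}^{k-1}g_j\zeta_{m-j-2}\ \ (m>k). \label{eq:zeta}
\end{equation}
Let $0<a<a_{k-1}$. For $m\ge k+2$, the ratio $\zeta_m/\zeta_{m-1}$ is a weighted mean, with positive weights, of the ratios with indices $m-k-1,\dots,m-2$. These ratios are therefore bounded above and away from zero. If also $a>a_k$, then $\zeta_k>1$ and $\zeta_{k+1}=\zeta_k+ag_{k-1}>\zeta_k$. All ratios with $m\ge k$ then exceed one, and for $m>2k$ only such ratios enter the mean. Hence
\begin{equation}
 \inf_{m\ge k}\zeta_m/\zeta_{m-1}>1\qquad(a_k<a<a_{k-1}). \label{eq:growth}
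\end{equation}

\subsection{Positive flip probability}
\begin{theorem}[Exact support]\label{thm:support}
\leavevmode
\begin{itemize}
\item[\rm(T)] Let $k\ge2$ and let $\mathcal A\subset(a_k,a_{k-1})$ be a compact interval. There is $p_0>0$ such that, if $p<p_0$ and $u/\theta^2\in\mathcal A$, the optimal reproduction law has support exactly $S_k^{\rm T}$ for every $K$.
\item[\rm(R)] Let $L\ge2$. There is $\epsilon>0$ such that, if
\begin{equation}
 \theta^2<\epsilon u^{L-1}\qquad\text{and}\qquad u^L<\epsilon\theta^2, \label{eq:R}
\end{equation}
the optimal reproduction law has support exactly $S_L^{\rm R}$ for every $K$.
\end{itemize}
\end{theorem}
Condition \eqref{eq:R} compares the weight $\theta^2$ of the two flips around a run of length $m$ with the weight $u^m$ of erasing the run. It implies $u<\epsilon^2$. The proof occupies the next section. The difficulty is to make $p_0$ and $\epsilon$ independent of $K$.

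\section{Solving the column equations at arbitrary block length}\label{sec:solve}
\subsection{Local parameters}\label{sec:local}
We embed \eqref{eq:zc} in a family in which errors can be switched off site by site. Fix an integer $\ell$, and put $b=2\ell+2$ and $B_i=[i-\ell,i+\ell+1]\cap[1,n]$. A \emph{term} is either a complex scalar $\vartheta_i$ attached to site $i$, with \emph{span} $B_i$, or a complex function $\Phi_I$ on $S$ that depends only on an interval $I$ of bonds, with span $I$. There is one function for each interval, so at most $b+1$ terms share a span.

Write $\vv$ for the collection of all terms and $H=\sum_I\Phi_I$. For a set $\Lambda$ of bonds, $\vv|_\Lambda$ keeps the terms with span in $\Lambda$ and sets the others to zero. All norms are supremum norms or the induced operator norms. Let $\Ball(\lambda)$ be the set of collections in which each term with span $I$ has norm at most $\lambda^{|I|}$. For $y\in S$ define
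\begin{equation}
 c[\vv](y)=\sum_E\frac{\prod_{i\in E}w(\vartheta_i)}{z_{E,y}},\qquad z_{E,y}=\nu_{E,y}(e^H), \label{eq:map}
\end{equation}
where the polynomial $w$ and the complex measures $\nu_{E,y}$ on $S$ are as follows.

\paragraph{Case T.}
Take $S=S_k^{\rm T}$, $\ell=k$, $w(\vartheta)=a\vartheta^2$, and $g=\ind_SU_0^{-1}e^H$. In \eqref{eq:eJ}, replace $\theta^{e(J)}$ by $\vartheta_{\min J}^{\,e(J)-|J|}\prod_{i\in J}\vartheta_i$ whenever $J$ is not an erasure. Let $z$ be the resulting normalizer \eqref{eq:zc}, and put $z_{E,y}=z(y\oplus\partial E)$. This is linear in $e^H$ and so defines $\nu_{E,y}$. The original problem has $\vartheta_i=\theta$.

\paragraph{Case R.}
Take $S=S_L^{\rm R}$, $\ell=2L$, and $g=\ind_Se^H$. For a constant $0<t<1$, chosen later, put $w(\vartheta)=u\vartheta/t$. With $E^+$ the set of sites within distance $L$ of $E$, let
\begin{equation}
 z_{E,y}=\sum_{E'}u^{|E\triangle E'|}\,\theta^{|y\oplus\partial E'|-|y\oplus\partial E|}\,g(y\oplus\partial E')\prod_{i\in E'\setminus E^+}\frac{\vartheta_i}t . \label{eq:zR}
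\end{equation}
The original problem has $\vartheta_i=t$.

\medskip
Call site $i$ \emph{live} if $i\in E$ or $\vartheta_i\ne0$. Form \emph{groups} by linking live sites whose spans overlap. The span of a group is the union of the spans of its sites. We need two properties.
\begin{itemize}
\item[(H1)] The measure $\nu_{E,y}$ is a product of one factor on the span of each group and the point mass at $y$ on the other bonds. Each factor depends only on $y$ in that span and on $E$ and $\vartheta$ in that group.
\item[(H2)] On $\Ball(\lambda_0)$ we have $|w(\vartheta_i)|\le1$ and $|z_{E,y}|\ge C_0^{-|\Lambda|}$, where $\Lambda$ is the union of the spans of the nonzero terms and live sites.
\end{itemize}

\begin{proposition}[Normalizers]\label{prop:norm}
The following constants and discs do not depend on $n$.
\begin{itemize}
\item[\rm(T)] Let $0<a_*<a_{k-1}$. There are $\lambda_0$, $C_0$, and a complex disc of values of $a$ about $a_*$ for which {\rm(H1)} and {\rm(H2)} hold. For real $a$ in the disc and real $\vv\in\Ball(\lambda_0)$, we have $g>0$ on $S$ and $z>0$. If $a_*>a_k$, there is also $\kappa>0$ such that, for these real data, deleting the first flip of a cluster of length at least $k$ divides $z$ by at least $1+\kappa$.
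\item[\rm(R)] There are $\lambda_0$ and $C_0$, depending only on $L$, with the following property. For each $t$ there is $\epsilon>0$ such that \eqref{eq:R} implies {\rm(H1)} and {\rm(H2)} throughout a complex disc about $u$.
\end{itemize}
\end{proposition}
Appendix~\ref{app:norm} gives the proof. Sections~\ref{sec:deriv} and~\ref{sec:induct} use only (H1) and (H2) until the proof of Theorem~\ref{thm:support}. Their constants $C\ge1$ depend only on $\ell,\lambda_0,C_0$.

\subsection{Derivatives of the column map}\label{sec:deriv}
A \emph{direction} is an increment of one term and has the span of that term. Write $\partial^rc[\vv](v_1,\dots,v_r)$ for the mixed derivative in $r$ directions. For a function $\phi$ on $S$ put
\[
 T[\vv]\phi=-\partial c[\vv](\phi)=\sum_E\prod_{i\in E}w(\vartheta_i)\frac{\nu_{E,\cdot}(\phi e^H)}{\nu_{E,\cdot}(e^H)^2}.
\]
At $\vv=0$ we have $c=1$, and $T$ is the identity.

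Suppose a set $Q$ of bonds contains or avoids the span of each nonzero term and each scalar direction. By (H1), each summand of \eqref{eq:map} factors, so $c[\vv]=c[\vv|_Q]\,c[\vv|_{Q^c}]$. The summands of $T[\vv](\phi'\phi'')$ factor in the same way if $\phi'$ depends only on $Q$ and $\phi''$ only on $Q^c$. Further derivatives in one-sided directions act on one factor. This gives the \emph{splitting rule}: if at most one direction depends on both sides, and it is such a product, then the derivative is, up to sign, the product of the derivatives on the two sides. Products $\phi'\phi''$ span all functions. Hence, if every direction except one function avoids $Q$,
\begin{equation}
 \partial^rc[\vv](v_1,\dots,v_r)=T[\vv|_Q]\;\partial^rc[\vv|_{Q^c}](v_1,\dots,v_r). \label{eq:split}
\end{equation}
The case $r=1$ reads $T[\vv]=T[\vv|_Q]\,T[\vv|_{Q^c}]$.

For a function $G$ of the terms put $G^\Lambda=\sum_{\Lambda'\subset\Lambda}(-1)^{|\Lambda\setminus\Lambda'|}G[\vv|_{\Lambda'}]$, so that $G[\vv]=\sum_\Lambda G^\Lambda$.

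\begin{lemma}[Localization]\label{lem:local}
Let $G$ be holomorphic on $\Ball(\lambda')$ with $\|G[\vv|_\Lambda]\|\le AC^{|\Lambda|}$ for all $\Lambda$. Let $\vv\in\Ball(\lambda'/(12C))$.
\begin{itemize}
\item[\rm(i)] $\|G^\Lambda\|\le A\,6^{-|\Lambda|}$.
\item[\rm(ii)] Suppose $G$ is scalar or operator valued, $A=1$, $G[0]=1$, and $G[\vv|_{\Lambda\cup\Lambda'}]=G[\vv|_\Lambda]G[\vv|_{\Lambda'}]$ whenever $\max\Lambda+1<\min\Lambda'$. Then $\|G[\vv|_\Lambda]^{-1}\|\le2^{|\Lambda|}$.
\end{itemize}
\end{lemma}
\begin{proof}
Multiply each term by $\prod_js_j$, taken over its span, with $|s_j|\le12C$. Then $G^\Lambda$ is holomorphic in $s$ and bounded by $A(2C)^{|\Lambda|}$. It vanishes if $s_j=0$ for some $j\in\Lambda$. The Schwarz lemma in each variable gives (i).

For (ii), put $G_m=G[\vv|_{[1,m]}]$ and $G_0=G_{-1}=1$. Each $G^\Lambda$ factors over the components of $\Lambda$, so
\[
 G_m=G_{m-1}+\sum_{j\le m}G_{j-2}\,G^{[j,m]} .
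\]
If $\|G_i^{-1}G_{i-1}\|\le2$ for $i<m$, then $\|G_{m-1}^{-1}G_m-1\|\le\sum_{l\ge1}3^{-l}=1/2$. The same bound therefore holds for $i=m$. Multiply these ratios, noting that $G_m=G_{m-1}$ when no nonzero term contains $m$ in its span.
\end{proof}

Applied to $T$, part (ii) costs a factor exponential in the length. Paying it at each stage of an induction would destroy any exponential decay. The next lemma confines the cost to the ends and overlaps of the directions.

\begin{lemma}[Cancellation inside a span]\label{lem:cancel}
Let $v_1,\dots,v_r$ be directions whose spans $I_j$ have distinct right endpoints. Let $M\subset\bigcup_jI_j$ contain the span of every scalar direction and every bond that lies in two or more $I_j$.
\begin{itemize}
\item[\rm(i)] For $\vv\in\Ball(\lambda_0/2)$,
\[
 \|\partial^rc[\vv|_\Lambda](v_1,\dots,v_r)\|\le C^{|\Lambda|}\prod_jC^{|I_j\cap M|}\|v_j\| .
\]
\item[\rm(ii)] There is $\lambda_1>0$, depending only on $\ell,\lambda_0,C_0$, for which the following holds. Suppose $M$ also contains the endpoints of every $I_j$, and the nonzero terms of $\vv\in\Ball(\lambda_1)$ have spans in $\bigcup_jI_j$. Form $\tilde\vv$ by multiplying each term whose span meets $M$ by a number in $[0,1]$. Then
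\[
 \|T[\vv]^{-1}\partial^rc[\tilde\vv](v_1,\dots,v_r)\|\le\prod_jC^{|I_j\cap M|}\|v_j\| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
At most $2|Q|$ sites have spans in a set $Q$, so (H2) gives $\|c[\vv|_Q]\|\le(4C_0)^{|Q|}$ on $\Ball(\lambda_0)$. Fix $y$ and put $W=\Lambda\cup M$. The measures that occur are carried by words equal to $y$ off $W$. Each function direction may thus be replaced by a combination of at most $2^{|I_j\cap W|}$ indicators of patterns on $I_j\cap W$, with coefficients at most $\|v_j\|$. A constant direction only multiplies the derivative by minus that constant.

Between consecutive components of $W$ there is a bond that lies in at most one $I_j$. For indicators, the splitting rule therefore factors the derivative over the components $Q$ of $W$. Within $Q$, at most two of the nonempty intervals $I_j\cap Q$ coincide. Cauchy's estimate with radii $(\lambda_0/4)^{|I_j\cap Q|}$ applies, and the derivative is at most
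\[
 (4C_0)^{|W|}\prod_j(8/\lambda_0)^{|I_j\cap W|}\|v_j\| .
\]
Both $|W|$ and $\sum_j|I_j\cap W|$ are at most $|\Lambda|+\sum_j|I_j\cap M|$. This proves (i).

With $r=1$ and $M=\emptyset$, part (i) gives $\|T[\vv|_\Lambda]\|\le C^{|\Lambda|}$. By \eqref{eq:split} and Lemma~\ref{lem:local}(ii), on a smaller ball,
\begin{equation}
 \|T[\vv|_\Lambda]^{-1}\|\le2^{|\Lambda|}. \label{eq:Tinv}
\end{equation}
Hold the directions and the multipliers fixed, and put $G[\vv]=T[\vv]^{-1}\partial^rc[\tilde\vv](v_1,\dots,v_r)$. Lemma~\ref{lem:local}(i) applies with $A=\prod_jC^{|I_j\cap M|}\|v_j\|$.

Suppose a component $Q$ of $\Lambda\subset\bigcup_jI_j$ avoids $M$. Then $Q$ lies in the span of one function direction and meets no other, and $\tilde\vv|_Q=\vv|_Q$. By \eqref{eq:split}, the factor $T[\vv|_{Q\cap\Lambda'}]$ cancels from $G[\vv|_{\Lambda'}]$ for every $\Lambda'\subset\Lambda$. Hence $G^\Lambda=0$. Every component of each remaining $\Lambda$ meets $M$, so
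\[
 \|G[\vv]\|\le A\Bigl(1+\sum_{l\ge1}l\,6^{-l}\Bigr)^{|M|}\le2^{|M|}A .\qedhere
\]
\end{proof}

\subsection{One interval at a time}\label{sec:induct}
\emph{Cut} $j$ lies between bonds $j$ and $j+1$. A term \emph{crosses} it if its span contains both.

\begin{proposition}[Solution of the column equations]\label{prop:solve}
For every sufficiently small $\lambda>0$ there is $\vartheta_*\in(0,\lambda^b]$, independent of $n$, with the following property. If all $|\vartheta_i|\le\vartheta_*$, there are functions $\Phi_I$ with
\[
 \|\Phi_I\|\le\lambda^{|I|},\qquad c[\vv|_I]=1\ \text{ on }S\quad\text{for every interval }I.
\]
Each $\Phi_I$ is holomorphic in $\vartheta$ and in the parameter $a$ or $u$, is real for real data, and involves only scalars with span in $I$. It vanishes if some cut inside $I$ is crossed by none of those scalars that are nonzero.
\end{proposition}
\begin{proof}
For a small constant $\eta$, put $\vartheta_*=\eta^2\lambda^b/b^2$. We construct $\Phi_I$ by induction on $m=|I|$, with $\|\Phi_I\|\le\eta\lambda^m/m^2$. Relabel $I$ as $[1,m]$. Let $\vv$ consist of the terms already defined with spans in $I$, with $\Phi_I=0$.

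\emph{Expansion of the residual.}
Let $m\ge2$. Multiply the terms crossing cut $m_0=1$ by $s_1$. Write the value of $c$ at $s_1=1$ as its value at $s_1=0$ plus the integral of its derivative. The derivative is a sum over the terms $v_1$ that cross the cut. If the span of $v_1$ ends at $m_1<m$, repeat the operation at cut $m_1$ with a new variable $s_2$. Continuing produces \emph{chains} $v_1,\dots,v_r$ with spans
\[
 I_j=[i_j,m_j],\qquad i_j\le m_{j-1}<m_j .
\]
Earlier directions do not cross later cuts, so every derivative falls on $c$. A chain contributes the integral over $[0,1]^r$ of $\partial^rc[\tilde\vv](v_1,\dots,v_r)$ times a monomial in $s$, where $\tilde\vv$ denotes the scaled terms.

For $2\le j\le m$, let $c_j$ be the total contribution of the chains ending at $j$, computed with the terms in $[1,j]$. Put $c_1=c[\vv|_{\{1\}}]$. When the variable at cut $j$ is zero, the expression splits, and its right factor is $c[\vv|_{[j+1,m]}]=1$. Hence $c[\vv]=c_1+\dots+c_m$. The same expansion on $[1,m-1]$ gives $1=c_1+\dots+c_{m-1}$. Thus $c[\vv]-1=c_m$.

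\emph{Size of the residual.}
For a chain ending at $m$, put $o_j=m_{j-1}-i_j+1$ and $d_j=m_j-m_{j-1}$. Both are positive, $|I_j|=o_j+d_j$, and $\sum_jd_j=m-1$. Let $M$ consist of the intervals $[i_j,m_{j-1}]$, the bond $m$, and the spans of the scalar directions. Then
\[
 \sum_j|I_j\cap M|=|M|+\sum_j|I_j|-m\le2\sum_jo_j+br .
\]
By Lemma~\ref{lem:cancel}(ii), the chain contributes at most $\prod_jC^{2o_j+b}\|v_j\|$ to $\|T[\vv]^{-1}c_m\|$.

A chain with $r=1$ must be a scalar with span $I$, because $\Phi_I=0$. These chains contribute at most $C'\eta^2\lambda^m/m^2$. For $r\ge2$, use $\|v_j\|\le\eta\lambda^{o_j+d_j}/d_j^2$ and take $C^2\lambda\le1/2$. Summing over the $o_j$, and using $\sum_{0<d<N}d^{-2}(N-d)^{-2}\le16N^{-2}$, bounds their total by
\[
 \lambda^{m-1}\sum_{r\ge2}(C'\eta\lambda)^r\frac{16^{r-1}}{(m-1)^2}\le C''\eta^2\frac{\lambda^m}{m^2}.
\]
For $m=1$, Cauchy's estimate gives a bound of the same form. So, for small $\eta$,
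\begin{equation}
 \|T[\vv]^{-1}(c[\vv]-1)\|\le\tfrac12\eta\lambda^m/m^2 . \label{eq:resid}
\end{equation}

\emph{The new term.}
On functions $\Phi$ of the bonds in $I$, consider the map
\[
 \Phi\longmapsto\Phi+T[\vv]^{-1}\bigl(c[\vv+\Phi]-1\bigr).
\]
Its derivative is $T[\vv]^{-1}(T[\vv]-T[\vv+\Phi])$. For $\|\Phi\|\le\lambda^m$, the Schwarz lemma and \eqref{eq:Tinv} bound this by $2(4C\lambda/\lambda_0)^m\le1/2$. By \eqref{eq:resid}, the map is a contraction of the ball of radius $\eta\lambda^m/m^2$. Take $\Phi_I$ to be its fixed point. Iteration from zero shows that $\Phi_I$ is holomorphic, and real for real data.

If no nonzero scalar crosses some cut, then by induction no nonzero term of $\vv$ does. In that case $c[\vv]$ splits into two factors equal to one, and the fixed point is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
In case T, cover $\mathcal A$ by finitely many discs from Proposition~\ref{prop:norm}. For small $p$, Proposition~\ref{prop:solve} with $\vartheta_i=\theta$ gives $g>0$ and $c=1$ on $S$. A word $y\notin S$ has a cluster of length at least $k$, beginning at some bond $l+1$. Delete that flip to obtain $y'$, and let $W$ consist of the sites $l-1,\dots,l+k$ that lie in the block. If $E$ avoids $W$, then $y\oplus\partial E$ also has such a cluster beginning at $l+1$. Proposition~\ref{prop:norm} and Lemma~\ref{lem:test} finish the proof when $u$ is small.

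In case R, the constant $\vartheta_*$ does not depend on $t$. Choose $t\le\vartheta_*$, and then choose $\epsilon$. With $\vartheta_i=t$ we obtain $g=e^H>0$ and $c=1$ on $S$. A word $y\notin S$ has a short run $J$. Put $y'=y\oplus\partial J$, and let $W$ be $J$ together with its neighbors. If $E$ avoids $W$, then $J$ is also a run of $y\oplus\partial E$. Complementing it multiplies $P_K$ by $\theta^{-|\partial J|}$ and $Z$ by at most $u^{-|J|}$. By \eqref{eq:R},
\begin{equation}
 \theta^{|\partial J|}u^{-|J|}\le\sqrt\epsilon\qquad\text{for every short }J. \label{eq:short}
\end{equation}
Lemma~\ref{lem:test} applies with $1+\kappa=\epsilon^{-1/2}$.
\end{proof}

\section{Rate, variance, and phase transitions}\label{sec:rate}
\subsection{Exponential convergence of the hierarchy}
\begin{theorem}[Block increments]\label{thm:exp}
After decreasing $p_0$ or $\epsilon$, in either case of Theorem~\ref{thm:support},
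\[
 F_K(\tau)=Kf(\tau)+e_1(\tau)+O(2^{-K}),\qquad
 \sigma_K^2(\tau)=K\sigma^2(\tau)+e_2(\tau)+O(2^{-K}).
\]
The functions $f,\sigma^2,e_1,e_2$ are real analytic in $\tau$. At fixed $p$, the estimates hold uniformly on a complex neighborhood of each such $\tau$.
\end{theorem}
\begin{proof}
Let $N$ be the number of flips of $X$. Since $\ln Z=\ln P_K+\ln z$,
\begin{equation}
\begin{aligned}
 F_K&=\ln2+nh(p)-\E\ln z,\\
 \sigma_K^2&=np(1-p)\ln^2\theta+2\ln\theta\,\Cov(N,\ln z)+\Var\ln z .
\end{aligned}\label{eq:moments}
\end{equation}
Let $\Psi$ be any of $\E\ln z$, $\Cov(N,\ln z)$, and $\Var\ln z$. Introduce a further scalar $\chi_j$, with span $B_j$, for each bond $j$. Give the pair $(y,E)$ the complex weight
\[
 \frac1\Xi\,\chi^yg(y)\frac{\prod_{i\in E}w(\vartheta_i)}{z_{E,y}},\qquad
 \chi^y=\prod_j\chi_j^{y_j},\qquad \Xi=\sum_{y\in S}\chi^yg(y).
\]
When $c=1$ these weights sum to one. For the original problem and $\chi_j=\theta$, they are the joint law of the reproduction flips and the error set. For an interval $I$, define $\Psi(I)$ from these weights, the observables $|y\oplus\partial E|$ and $\ln z_{E,y}$, and the solution of Proposition~\ref{prop:solve}, keeping only the terms with span in $I$.

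We first bound $\Psi(I)$. As a function of $(\chi,\Phi)$, the sum $\Xi$ satisfies Lemma~\ref{lem:local}(ii). So $|\Xi|\ge2^{-|I|}$ if $\lambda$ is small. By (H2), $G=\ln(C_0^{|I|}z_{E,y})$ is holomorphic with nonnegative real part on the product of $\Ball(\lambda_0)$ and the parameter disc. We take the branch that is real at the center, where $z_{E,y}>0$. On the domain of half the size, the Herglotz and Harnack inequalities give $|G|\le9\operatorname{Re}G$. Hence $|\ln z_{E,y}|^j/|z_{E,y}|\le C^{|I|}$ for $j\le2$. It follows that $\Psi(I)$ is holomorphic and at most $C^{|I|}$ in modulus for $|\vartheta_i|,|\chi_j|\le\vartheta_*$.

If no nonzero scalar crosses a cut, the weights factor across it and both observables add. Then $\Psi$ adds as well. With $\Psi(\emptyset)=0$, put
\[
 \Delta_{[i,j]}=\Psi([i,j])-\Psi([i+1,j])-\Psi([i,j-1])+\Psi([i+1,j-1]).
\]
This vanishes unless every cut inside the interval is crossed by a nonzero scalar. Every monomial in the Taylor series of $\Delta_I$ in $(\vartheta,\chi)$ therefore has degree at least $(|I|-1)/b$. If all scalars have modulus at most $t$, the Schwarz lemma gives
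\[
 |\Delta_I|\le4C^{|I|}(t/\vartheta_*)^{(|I|-1)/b}\le C'4^{-|I|}
\]
for a sufficiently small constant $t$. In case R use this $t$ in \eqref{eq:zR}. In both cases take $\theta\le t$.

When the scalars do not vary with position, $\Delta_I$ depends only on $|I|$ and on the distances from $I$ to the two ends, truncated at $b$. Thus $\Psi([1,n])=\sum_I\Delta_I$ is an affine function of $n$ plus $O(n4^{-n})$. The estimate is uniform on the half-size parameter disc, so the coefficients are holomorphic.
\end{proof}
In particular, $F_{K+1}-F_K$ gives $f$ to accuracy $\delta$ when $K=\log_2(1/\delta)+O(1)$. The two convex programs involved have $O(1/\delta)$ unknowns.

\subsection{A convergent series for the transition-run supports}
\begin{theorem}[Rate and variance series]\label{thm:series}
Let $k\ge2$ and let $\mathcal A\subset(0,a_{k-1})$ be a compact interval. There are functions $\Gamma_k,\Gamma_k^{(1)},\Gamma_k^{(2)}$ of $(\theta,a)$, holomorphic near $\{0\}\times\mathcal A$, with
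\begin{equation}
 \Gamma_k(\theta,a)=\theta^k\bigl(\zeta_k-1-\ln\zeta_k\bigr)+O(\theta^{k+1}),\qquad \zeta_k=1-g_k(a). \label{eq:lead}
\end{equation}
For $a$ in a compact subset of $\mathcal A\cap(a_k,a_{k-1})$, $u=a\theta^2$, and sufficiently small $p$,
\begin{equation}
 f=h(p)-\ln(1+u)+\Gamma_k,\qquad
 \sigma^2=p(1-p)\ln^2\theta+\Gamma_k^{(1)}\ln\theta+\Gamma_k^{(2)} . \label{eq:series}
\end{equation}
Each Taylor coefficient in $\theta$ is obtained exactly from blocks of finite length.
\end{theorem}
\begin{proof}
The construction in case T works near every $a_*\in(0,a_{k-1})$. For real data it gives the unique optimum among laws carried by $S_k^{\rm T}$, so the functions obtained on overlapping discs agree. The preceding proof allows complex $\vartheta_i=\chi_j=\theta$ with $|\theta|\le t$. It shows that the three moments in \eqref{eq:moments}, divided by $n$, converge uniformly to holomorphic functions. These limits define $\Gamma_k,\Gamma_k^{(1)},\Gamma_k^{(2)}$, and Theorem~\ref{thm:support} gives \eqref{eq:series}. Only intervals with $|I|\le bm+1$ contribute to the coefficient of $\theta^m$.

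For \eqref{eq:lead}, fix $n\ge k$ and put $\hat z=z/(1+u)^K$. Since $\E\hat z=1$,
\[
 K\ln(1+u)-\E\ln z=\E[\hat z-1-\ln\hat z].
\]
Inverting the second equation of \eqref{eq:zc} gives
\[
 \frac1{\hat z(x)}-1=(1-u)^{-K}\sum_E(-u)^{|E|}\bigl(c(x\oplus\partial E)-1\bigr).
\]
The summand vanishes when $x\oplus\partial E\in S$. If $|x|=j<k$, leaving $S$ requires $2|E|\ge k-j$. Hence $\hat z(x)-1=O(\theta^{k-j})$, and $x$ contributes $O(\theta^{2k-j})$ to the expectation. Words with more than $k$ flips contribute $O(\theta^{k+1})$. Among words with exactly $k$ flips, Section~\ref{sec:limit} gives $\hat z=\zeta_k+O(\theta)$ for the $n-k+1$ words with a single cluster, and $\hat z=1+O(\theta)$ for the others. Taylor coefficients pass to the uniform limit, which proves \eqref{eq:lead}.
\end{proof}
Differentiating \eqref{eq:series} gives the distortion,
\begin{equation}
 D=\frac u{1+u}-a\,\partial_a\Gamma_k=
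 \begin{cases}a\theta^2+O(\theta^3),&k\ge3,\\ \theta^2+O(\theta^3),&k=2.\end{cases} \label{eq:D}
\end{equation}

\subsection{From fixed slope to fixed distortion}
\begin{corollary}[Analytic intervals]\label{cor:fixed}
After decreasing $p_0$, we have $f''<0$ in both regimes of Theorem~\ref{thm:exp}. Thus $R$ and $\Vhier$ are real analytic on the corresponding open intervals of distortion. In each of the following cases, for all sufficiently small $p$, the distortion $D$ lies in such an interval, and the optimal law at distortion $D$ has the stated support for all large $K$.
\begin{itemize}
\item[\rm(T)] $D=ap^2$ with $a_k<a<a_{k-1}$ and $k\ge3$. The support is $S_k^{\rm T}$, and
\[
 R(D)=h(p)-h(D)-p^k\bigl[g_k(a)+\ln(1-g_k(a))\bigr]+O(p^{k+1}).
\]
\item[\rm(R)] $D=p^\beta$ with $1+2/L<\beta<1+2/(L-1)$ and $L\ge3$. The support is $S_L^{\rm R}$.
\end{itemize}
\end{corollary}
\begin{proof}
\emph{Curvature.} For $k\ge3$, differentiate \eqref{eq:D} in $a$. In the other cases $S=S_L^{\rm R}$ and $g=\ind_Se^H$, since $S_2^{\rm T}=S_2^{\rm R}$ and $U_0$ is the identity on that set. Holding the optimal $q$ fixed gives an upper bound on $F_K$ that touches it at $\tau$. Hence $-F_K''\ge\E\Var(d(X,Y)\mid X)$.

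Let $G_i$ be $\ind\{X_i\ne Y_i\}$ minus its conditional mean given $X$ and the other symbols of $Y$. Then $\E[G_i\mid X]=0$ and $\E[d(X,Y)G_i]=\E G_i^2$. Away from the ends, $\E G_i^2$ is bounded below uniformly in $K$. Indeed, by the form of $g$, with probability bounded below $Y$ has a flip at bond $i$ and no other within $L+1$ bonds. Both values of $Y_i$ are then allowed, with bounded odds. Changing $Y_i$ changes a distant $G_j$ by an amount exponentially small in $|i-j|$, because $\|\Phi_I\|\le\lambda^{|I|}$. So $\E(\sum_iG_i)^2=O(K)$. Cauchy--Schwarz now bounds $\E\Var(d\mid X)/K$ below, and $f''<0$.

The equation $D=f'(\tau)$ can therefore be inverted analytically. By concavity, the maximizers of $F_K(\tau)/K-\tau D$ converge to its solution. This gives the support for large $K$.

\emph{Case T.} Equation \eqref{eq:D} gives a slope with $u/\theta^2=a+O(p)$. With $\delta=u/(1+u)$, equation \eqref{eq:series} shows that $R(D)-h(p)+h(D)$ is $\Gamma_k$ minus the binary divergence of $D$ from $\delta$. Since $D-\delta=O(p^k)$, that divergence is $O(p^{2k-2})$.

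\emph{Case R.} By continuity of $f'$, it suffices to show that $f'(\tau)=p^{1+\gamma+o(1)}$ when $u=p^\gamma$ and $2/L<\gamma<2/(L-1)$. By \eqref{eq:sparse}, a bond is a flip of $Y$ with probability at most $p/(1-2u)$. An error at a site far from the ends requires $L$ consecutive errors, or a flip of $Y$ within distance $L$, or two flips of $X$ within distance $L$. Using \eqref{eq:sparse} again,
\[
 f'(\tau)\le C(u^L+pu+p^2)\le C'pu .
\]
For the lower bound, try $g=1$ in \eqref{eq:zc}. Each occurrence of $10$ in $x$ may independently be changed to $01$, so $h(p)-f(\tau)\ge p(1-p)\ln(1+u)$. At $\tau_1=2\ln(1/p)$, Jensen's inequality gives $h(p)-f(\tau_1)\le p^2$. By concavity, $f'(\tau)\ge(f(\tau_1)-f(\tau))/\tau_1\ge pu/(4\ln(1/p))$ for small $p$.
\end{proof}

\subsection{Singular points of the rate--distortion function}
A change of support at one block length need not leave a trace in the limit. Here it does, because $\Gamma_k$ is analytic on a larger interval than the one on which $S_k^{\rm T}$ is optimal.

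\begin{theorem}[Phase transitions]\label{thm:sing}
Let $k\ge2$ and $\eta>0$. For all sufficiently small $p$, there is a point $D$ with $|D/p^2-a_k|<\eta$ at which $R$ is not real analytic. In particular, the number of points in $(D_c,1/2)$ at which $R$ is not analytic tends to infinity as $p\to0$.
\end{theorem}
\begin{proof}
Choose $a_{k+1}<a_-<a_k<a_+<a_{k-1}$ with $|a_\pm-a_k|<\eta/2$. Let $\tau_\pm$ be the corresponding slopes and $D_\pm=f'(\tau_\pm)$. By \eqref{eq:D}, $|D_\pm/p^2-a_k|<\eta$ for small $p$.

The function $\tilde f=h(p)-\ln(1+u)+\Gamma_k$ is analytic on $[\tau_+,\tau_-]$ and equals $f$ near $\tau_+$. At $\tau_-$ the optimal support is $S_{k+1}^{\rm T}$, so $\tilde f-f=\Gamma_k-\Gamma_{k+1}$. This is positive for small $p$ by \eqref{eq:lead}, since $\zeta_k\ne1$ at $a_-$.

Suppose $R$ were analytic at every point of $[D_-,D_+]$. Then $\tau(D)=-R'(D)$ would be analytic and monotone, with $\tau(D_\pm)=\tau_\pm$. By \eqref{eq:dual}, the analytic function $\tilde f(\tau(D))-R(D)-D\tau(D)$ equals $(\tilde f-f)(\tau(D))$. It vanishes near $D_+$ and is positive at $D_-$, which is impossible. The last assertion follows because the $a_k$ are distinct and exceed $1/4=\lim D_c/p^2$.
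\end{proof}

\section{What remains for the binary Markov source}\label{sec:remains}
We have not computed $p_0$ or $\epsilon$, and they depend on $k$ and $L$. At a fixed $p$, the proofs therefore give finitely many analytic intervals and finitely many singular points. They do not decide whether singular points accumulate at $D_c$. Nor do they describe the windows between two supports. There the survival of a pattern may depend on the flips around it, and a window may contain more than one singular point.

Distortions of order $p$ and above are not covered. We expect the minimum run length to grow as $p\to0$ in that range, so Proposition~\ref{prop:solve} would need bounds that count runs in place of bonds. Finally, our statements about variance concern the limit $\Vhier$ of \cite{kri}. We do not address its conjectured operational meaning.

\appendix
\section{Lower bounds on the normalizers}\label{app:norm}
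This appendix proves Proposition~\ref{prop:norm}. Given (H1), $z_{E,y}$ is a product over the components $Q$ of the set $\Lambda$ in (H2). A factor is unchanged if we set $y=0$ off $Q$ and remove from the block all bonds farther than $b$ from $Q$. For (H2) it therefore suffices to prove $|z_{E,y}|\ge C^{-n}$ for all $n$. The bound on $w$ holds once $\lambda_0$ (case T) or $\epsilon$ (case R) is small.

\subsection{Perturbing an inhomogeneous Markov chain}
For a complex vector $\phi$, put $\osc\phi=\max_{s,s'}|\phi(s)-\phi(s')|$.

\begin{lemma}\label{lem:chain}
Let $\Pi_1,\dots,\Pi_N$ be stochastic matrices, let $\alpha_j\in[0,1]$, and put $A(i,j)=\alpha_{i+1}+\dots+\alpha_j$. Suppose $\osc(\Pi_{i+1}\cdots\Pi_j\phi)\le C_1e^{-A(i,j)}\|\phi\|$ for all $i\le j$ and all $\phi$. Define
\[
 \rho_N=1,\qquad \rho_i=\Pi_{i+1}\rho_{i+1}+\sum_{j>i}B_{ij}\rho_j,\qquad\text{where }\|B_{ij}\|\le\delta^{j-i}A(i,j).
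\]
If $\delta$ is small in terms of $C_1$, then all entries are nonzero, and the ratio of any entry of $\rho_i$ to any entry of $\rho_{i+1}$ is $1+O(\delta)$. The implied constant depends only on $C_1$.
\end{lemma}
\begin{proof}
We show by downward induction that $\osc\rho_i\le C_2\delta\|\rho_i\|$ and $\|\rho_{i+1}\|\le2\|\rho_i\|$, where $C_2\delta\le1/10$. Assume this for indices above $i$. For $l\ge i$, the vector $e_l=\sum_{j>l}B_{lj}\rho_j$ satisfies
\[
 \|e_l\|\le\beta_l\|\rho_{l+1}\|,\qquad \beta_l=2\sum_{m\ge1}(2\delta)^m\alpha_{l+m}.
\]
If $i\le j<j'$ and $A(j,j')\le2$, then $\sum_{j\le l<j'}\beta_l=O(\delta)$, with an absolute constant. Hence
\begin{equation}
 \rho_j=\Pi_{j+1}\cdots\Pi_{j'}\rho_{j'}+O(\delta)\|\rho_{j'}\| . \label{eq:step}
\end{equation}
An average of the entries of $\rho_{j'}$ has modulus at least $0.9\|\rho_{j'}\|$, so $\|\rho_{j'}\|\le e^{1/2}\|\rho_j\|$. Any interval $[i,j]$ splits into at most $1+A(i,j)$ such pieces. Thus $\|\rho_j\|\le e^{(1+A(i,j))/2}\|\rho_i\|$.

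Now $\rho_i=1+\sum_{l\ge i}\Pi_{i+1}\cdots\Pi_le_l$, which gives
\[
 \osc\rho_i\le eC_1\|\rho_i\|\sum_{l\ge i}e^{-A(i,l)/2}\beta_l .
\]
Grouping $l$ by the integer part of $A(i,l)$ shows that the sum is $O(\delta)$, again with an absolute constant. This fixes $C_2$ and closes the induction. Equation \eqref{eq:step} with $j'=j+1$ gives the ratios.
\end{proof}

\subsection{Transition runs}
\paragraph{Product structure.}
Let $i_-\le i_+$ be the extreme sites of a group. Since $y\in S$, it has a zero among the bonds $i_--k,\dots,i_--1$ and another among $i_++2,\dots,i_++k+1$, unless the block ends first. Such a bond has no live endpoint. It is therefore a zero of $x=y\oplus\partial E$, and no set $E'$ of nonzero weight contains one of its endpoints. The sum over $E'$, the constraint $\ind_S$, and $U_0^{-1}$ all factor at this bond. On the pieces between groups, $x=y$ and $\vartheta=0$, and $U_0\ind_SU_0^{-1}$ acts as the identity at words of $S$. This proves (H1).

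\paragraph{A renewal equation.}
Fix any $x$. Expand $e^H=\prod_I(1+(e^{\Phi_I}-1))$ and $U_0^{-1}$. Then $z(x)$ is a sum over a set $E'$ with $\hat y=x\oplus\partial E'\in S$, a matching of adjacent flips of $\hat y$, and a family $\mathcal I$ of intervals. Call bond $j$ a \emph{break} if $\hat y_j=0$, site $j$ is not in $E'$, and no member of $\mathcal I$ contains $j$. Count $0$ and $n+1$ as breaks too. The weights factor at breaks, so
\[
 z(x)=z_0,\qquad z_i=\sum_{j>i}w_{ij}z_j,\qquad z_{n+1}=1 .
\]
Here $w_{ij}$ is the total weight between consecutive breaks $i$ and $j$. It depends on $x$ only through the bonds $i+1,\dots,j$.

Call a configuration \emph{regular} if $\mathcal I$ is empty and $E'$ consists of erasures. Between breaks, it has $m<k$ flips followed either by a zero of $x$ or the end of the block, with weight $g_m$, or by an erased pair, with weight $ag_m$. Let $w^0_{ij}$ and $z_i^0$ be the regular weights and sums at $a=a_*$. Then $z_i^0$ is the product of the $\zeta_m$ over the clusters of $x_{i+1}\cdots x_n$. By Section~\ref{sec:limit}, $z_i^0/z_{i+1}^0$ is bounded above and away from zero.

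Consider $k+1$ consecutive bonds strictly between two consecutive breaks. One of the first $k$, say $l$, is a zero of $\hat y$. Since $l$ is not a break, it lies in a member of $\mathcal I$, or site $l$ lies in $E'$. If that site is an erasure, then bond $l+1$ lies in a member of $\mathcal I$. So in an irregular configuration, the members of $\mathcal I$ and the non-erasure intervals of $E'$ have total length at least $(j-i)/(2k+2)$. Each carries a factor at most $C\lambda_0$ per unit length. The irregular weights therefore sum in modulus to at most
\[
 C^{j-i}\lambda_0^{(j-i)/(4k+4)}\prod_{I\subset(i,j)}\bigl(1+2\lambda_0^{|I|/2}\bigr).
\]
Thus $|w_{ij}-w^0_{ij}|\le\delta^{j-i}$ for any prescribed $\delta$, once $\lambda_0$ and $|a-a_*|$ are small.

The numbers $w_{ij}^0z_j^0/z_i^0$ are the transition probabilities of a walk with jumps of length at most $k+1$. The nonzero ones are bounded below. The walk visits every zero of $x$, and it can jump by $2$ or $3$ inside a cluster. Two walks started in $[i,i+k]$ thus meet by position $i+k+3$ with probability bounded below, if that position is in the block. Lemma~\ref{lem:chain} applies, with constant $\alpha_j$, to the vectors $\rho_i=(z_{i+s}/z^0_{i+s})_{0\le s\le k}$, whose entries beyond $n+1$ we set to one. We obtain
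\begin{equation}
 z_i/z_{i+1}=(1+O(\delta))\,z_i^0/z_{i+1}^0 . \label{eq:ratio}
\end{equation}
This proves (H2), and it gives $z>0$ for real data. For $y\in S$, the value $g(y)$ has the same expansion with $x=y$ and $E'=\emptyset$. Its regular walk jumps from each zero to the next, with positive weights. The same argument gives $g(y)>0$ for real data.

\paragraph{Deleting a flip.}
Suppose a cluster of $x$ of length $m\ge k$ begins at bond $l+1$, and delete that flip to get $x'$. The two words have the same $z_{l+1}$, so \eqref{eq:ratio} gives
\[
 z_l(x)/z_l(x')=(1+O(\delta))\,\zeta_m/\zeta_{m-1}.
\]
If $l>0$, we must also compare $z_0/z_l$ for the two words. The ratios $z_i/z_l$ satisfy the renewal equation on $[0,l]$, with weights $\hat w_{il}=\sum_{j\ge l}w_{ij}z_j/z_l$ for the last step. Regular jumps cannot pass the zero at $l$. Hence $|\hat w_{il}-w^0_{il}|\le(C\delta)^{l-i}$ for both words, and all other weights are common to them.

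The ratio $z_0/z_l$ is linear in $\hat w$. Replace $\hat w$ by $\hat w(x)+s(\hat w(x')-\hat w(x))$. For complex $|s|\le\delta^{-1/2}$, Lemma~\ref{lem:chain} still applies, so this affine function of $s$ has no zero. Its values at $s=0$ and $s=1$ therefore have ratio $1+O(\sqrt\delta)$. For small $\delta$, \eqref{eq:growth} gives $z(x)\ge(1+\kappa)z(x')$.

\subsection{Run lengths}
\paragraph{Product structure.}
In \eqref{eq:zR}, a set $E'$ of nonzero weight lies within distance $L$ of the live sites. Whether a given short interval is a run depends on at most $L$ consecutive bonds. Every constraint that $E'$ can affect thus lies in the span of one group, and $y$ satisfies all the others. This proves (H1).

\paragraph{A reference chain.}
Fix $E$, $y$, and real $u$. Choose a word with flip word $y$, and let $s_0,\dots,s_n$ be that word complemented on $E'$. Give $E'$ probability proportional to
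\[
 \pi(E')=u^{|E\triangle E'|}\theta^{|y\oplus\partial E'|-|y\oplus\partial E|}.
\]
The total mass $z^0$ is at least $\pi(E)=1$. The symbols $s_i$ form a two-state Markov chain, whose matrices $\Pi_j$ have positive determinant because $\theta<1$. Put $\alpha_j=1-\det\Pi_j$. This is the sum of the two flip probabilities at bond $j$, and $\Pi_j$ multiplies oscillation by $1-\alpha_j$. Also $\alpha_j\ge\alpha_*$ for some $\alpha_*>0$ depending only on $\theta$ and $u$. Add one-state sites $-1$ and $n+1$, joined by bonds $0$ and $n+1$ with $\alpha=1$.

Extend each $\Phi_I$ by zero to patterns that do not occur in $S$. At a complex value $u'$ with $|u'/u-1|\le\lambda_0\alpha_*$, we can write $z_{E,y}=z^0e^{H(0)}\,\E\prod(1+\psi)$. There are four types of factor.
\begin{enumerate}
\item $\psi=e^{\Phi_I-\Phi_I(0)}-1$, with span $I$. It is at most $4\lambda_0^{|I|}$ in modulus and vanishes unless $s$ has a flip in $I$.
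\item $\psi=(u'/u-1)\ind\{i\in E\triangle E'\}$, with span $\{i\}$.
\item $\psi=-\ind\{W\text{ is a run of }s\}$, for each short interval $W$.
\item $\psi=(\vartheta_i/t-1)\ind\{i\in E'\}$, for $i\notin E^+$. Here put $W=[i-L,i+L]\cap[0,n]$.
\end{enumerate}
For types 3 and 4, the span consists of all bonds with an endpoint in $W$.

\paragraph{The events of types 3 and 4 are rare.}
Given the symbols outside $W$, each of these events has probability at most $\epsilon'=(L+1)^2\sqrt\epsilon$. For type 3, complement $W$ and use \eqref{eq:short}.

For type 4, let $J$ be the maximal interval of $E'\cap W$ that contains $i$. It avoids $E$, and there are at most $(L+1)^2$ choices for it. We check that $\pi(E')/\pi(E'\setminus J)\le\sqrt\epsilon$. If $|J|\ge L$, the ratio is at most $u^L\theta^{-2}$. Otherwise $J$ is a maximal interval of $E'$, and the ratio is $u^{|J|}\prod_{j\in\partial J}\theta^{1-2y_j}$. Since $y\in S$, this is at most $u$ unless $J$ is an end run of $y$ with one bounding flip. In that case $|J|\ge L/2$, and the ratio is at most $u^{L/2}/\theta$.

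\paragraph{Applying the chain lemma.}
Let $\rho_i$ be the conditional expectation, given $s_i$, of the product of the factors $1+\psi$ with spans in $[i+1,n+1]$. Expand the product. In each monomial, separate the family of factors linked to bond $i+1$ through overlapping spans. This gives the recursion of Lemma~\ref{lem:chain}, in which $B_{ij}$ collects the linked families whose spans have union $[i+1,j]$. Write $A=A(i,j)$. We claim that, for small $\epsilon$, every such family satisfies
\begin{equation}
 \E\Bigl[\prod|\psi|\Bigm|s_i\Bigr]\le2A\prod(4\lambda_0)^{|\mathrm{span}(\psi)|}. \label{eq:family}
\end{equation}

Suppose only types 1 and 2 occur. Then the factor $A$ comes either from the probability of a flip in $[i+1,j]$ or from $\alpha_*\le A$.

Suppose instead that the family has $m\ge1$ events of types 3 and 4. At least $m/C$ of them have disjoint spans, where $C$ depends only on $L$. Their joint conditional probability is thus at most $(\epsilon')^{m/C}$. It is also at most $2A^2$, for the following reasons. An interior run requires two specified flips. A span that contains an added bond has $A\ge1$. For type 4, the central symbol takes a prescribed value with probability at least $3/4$ from either initial state, so $\prod(1-\alpha_l)\le1/4$ and $A\ge3/4$. The geometric mean of the two bounds is at most $2A(\epsilon')^{m/(2C)}$. The coefficients of these events are at most $2/t$ in modulus, and their spans have bounded length. This proves \eqref{eq:family} when $\epsilon$ is small in terms of $L$, $\lambda_0$, and $t$.

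Summing \eqref{eq:family} over the families gives
\[
 \|B_{ij}\|\le2A\,(4\lambda_0)^{(j-i)/2}\prod_{\mathrm{span}(\psi)\subset[i+1,j]}\bigl(1+(4\lambda_0)^{|\mathrm{span}(\psi)|/2}\bigr)\le\delta^{j-i}A
\]
if $\lambda_0$ is small in terms of $L$ and $\delta$. Lemma~\ref{lem:chain} with $C_1=2$ yields $|z_{E,y}|\ge e^{-n}2^{-n-2}$. This completes the proof of Proposition~\ref{prop:norm}.

\end{document}
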